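# Capacity-Free Minimax Regret for Function Placement with Size-Aware Admission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the function placement model of Huang, Combes, Araldo, Castel-Taleb and Jouaber, functions of $M$ classes are assigned to $N$ nodes with $K$ resources each. Costs are learned from bandit feedback, and the policy of each slot must be feasible with probability $1-\delta$. The model reveals the requirements of a function before it is placed, but their algorithm does not use them for that decision. We determine what a controller that uses them can achieve. For $N\ge2$ and $\delta\le\min\{1/16,1/(NK)\}$, the minimax regret over $T$ slots is

$$\Theta\Big(\min\Big\{T,\sqrt{T\big(NM+K\min(N,M)\ln(1/\delta)\big)}\Big\}\Big).$$

The constants are absolute. Capacities may be arbitrarily small, requirements may be unbounded, and costs may be correlated with requirements. On this class, a controller that ignores the current requirements has linear worst-case regret. Against an oracle that also reads the requirements, and when mean costs depend only on the node and the class, $\min(N,M)$ becomes $N$.

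## I. Introduction

A serverless platform must learn where functions run cheaply without overloading its nodes. Huang et al. [1] model this as a constrained bandit problem. They state a regret bound of order $NM\sqrt{T\ln T}+NMK\ln T$. The capacities do not appear in it, and $K$ appears only in the lower-order term.

Their proof treats each ratio of requirement to capacity as a variable in $[0,1]$. A constraint can be violated only if some ratio exceeds one, and such ratios cause a real difficulty. A rare, very large function can account for much of the mean load while being absent from the data. Existing bounds for constrained bandits accordingly deteriorate as capacities shrink.

The model of [1] offers a way out: a function declares its requirements on arrival. A controller that can refuse a large function when it appears has no need to estimate how often it appears. We ask how far this improves the regret.

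**Our Contribution.** Suppose that a requirement is at most $1/\beta$ times the corresponding capacity, where $\beta=0$ means no bound. We prove that the minimax regret is of order $\min\{T,\sqrt{T(NM+W\ln(1/\delta))}\}$, with $W$ as follows.

| Oracle | $W$ |
|---|---|
| Static, as in [1] | $\min\{K\min(N,M),\ 1/\beta\}$ |
| Size-aware | $\min\{KN,\ 1/\beta\}$ |

Thus a capacity-free bound is attainable, and the factor $NM$ can be reduced to its square root. However, no controller with a capacity-free bound can keep $K$ out of the leading term. The upper and lower bounds match for every horizon, with no logarithmic gap.

Section II discusses earlier work and Section III defines the problem. Section IV gives the algorithms. Section V states and proves the bounds, and Section VI lists what remains open.

## II. Related Work

For bandits with a constraint in every round, Pacchiano et al. [2] obtain regret inversely proportional to the margin of a safe action, which here is $\beta$. Genalti et al. [3] and Zuo and Stradi [4] show that such a dependence is necessary in models where consumption is seen after acting. For bandits with knapsacks, the corresponding term is $\sqrt{NT/\beta}$ up to logarithms [5]. Chzhen et al. [6] give contextual bounds in terms of the optimal dual prices, for bounded consumption and total budgets above order $\sqrt T$.

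Online packing algorithms do see sizes before deciding. Their guarantees [7], [8] translate into a loss of order $\sqrt{T\ln(2NK)/\beta}$. They also see rewards in advance, and they constrain realized totals rather than each slot's policy. All these worst-case bounds are vacuous when $\beta\le1/T$. We know of no earlier capacity-free minimax rate under per-slot feasibility.

Several ingredients below are borrowed.

- Exponential admission prices go back to Awerbuch, Azar and Plotkin [9].
- The quadratic correction of loads is in the spirit of Catoni [10]. The obstruction created by rare large values is that of Bahadur and Savage [11].
- Playing an average of auxiliary iterates is due to Cutkosky [12] and, in games, Cai et al. [13]. Closest to our method, Zhang [14] learns from such an average in matrix games, using a correction that absorbs the estimation variance.
- We use square-root regularization and horizon-dependent indices [15], [16], and implicit exploration [17].

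Two steps are specific to this work. One is a surcharge on the largest resource share of a function, which replaces the worst-case size by its mean under the oracle. The other is a pair of telescoping corrections that let us learn from the plain average without losing a logarithm.

## III. Model and objectives

### A. Model

There are $N$ real nodes. A function may also be rejected at cost $1$, which corresponds to the fictitious node of [1]. In slot $t$ a function of class $j_t\in[M]$ arrives. At node $i$ it would cost $C_{t,i}\in[0,1]$ and require $A_{i,j_t,k}(t)\ge0$ of resource $k$, whose capacity is $\beta_{i,k}>0$. Write

$$X_{t,i,k}=A_{i,j_t,k}(t)/\beta_{i,k},\qquad Z_t=(j_t,X_t),\qquad \|X_i\|=\max_k X_{i,k}.$$

A *policy* $\pi$ maps $z=(j,X)$ to placement probabilities $\pi_i(z)\ge0$ with $\sum_{i\in[N]}\pi_i(z)\le1$. The remaining probability is that of rejection. The cost and loads of $\pi$ are

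$$f(\pi)=1-\mathbb E\sum_i\pi_i(Z)(1-C_i),\qquad g_{i,k}(\pi)=\mathbb E[\pi_i(Z)X_{i,k}].$$

The policy is *feasible* if all its loads are at most $1$.

The controller chooses $\pi_t$ from the history $\mathcal F_{t-1}$, which includes its own randomness. It then observes $Z_t$, draws a decision $i_t$ from $\pi_t(Z_t)$, and observes the cost of that decision.

### B. Assumptions

The pairs $(Z_t,C_t)$ are i.i.d. with an unknown law, called the instance. Dependence within a slot is arbitrary. For $\beta\in[0,1/3]$, let $\mathcal I_\beta$ be the set of instances with all $X_{i,k}\le1/\beta$. Thus $\mathcal I_0$ contains every instance.

Section III-A of [1] says that requirements are observed before placement, although it later lists only past observations as inputs to the decision. We adopt the first statement. Our lower bounds hold under either reading.

### C. Optimal static policy

A policy is *static* if it depends on $z$ only through $j$. Let $f_{\rm s}^\star$ be the infimum of $f$ over feasible static policies. This is the benchmark of [1].

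### D. Regret minimization

A controller is *$\delta$-safe* on $\mathcal I_\beta$ if $\mathbb P(\pi_t\text{ is infeasible})\le\delta$ for every $t\le T$ and every instance in $\mathcal I_\beta$. Its regret is

$$R_{\rm s}(T)=\sum_{t=1}^T\big(\mathbb Ef(\pi_t)-f^\star_{\rm s}\big).$$

Replacing $\delta$ by $\delta/T$ makes all slots feasible simultaneously with probability $1-\delta$.

### E. Generalizing the model

The *size-aware oracle* may use any feasible policy. Let $R_{\rm a}(T)$ be the regret against it. For this oracle only, we assume

$$\mathbb E[C_i\mid Z=(j,X)]=c_{i,j}\quad\text{for some unknown numbers }c_{i,j}.\tag{1}$$

This holds when costs and requirements are independent given the class. Define

$$W_{\rm s}=\min\{K\min(N,M),1/\beta\},\qquad W_{\rm a}=\min\{KN,1/\beta\}.$$

## IV. Proposed algorithms

### A. Base algorithm

Given $W\ge1$ and $\delta\in(0,1)$, set

$$L=\ln\frac{11NK}{\delta},\quad H=WL,\quad \eta_t=\sqrt{\frac{L}{W(t+H)}},\quad D_t=t+\frac{2L}{\eta_t}=t+2\sqrt{H(t+H)}.$$

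Then $L>2$, the sequence $\eta_t\le1$ is decreasing, and

$$D_0=2H,\qquad 0\le D_t-D_{t-1}\le2,\qquad D_t\ge t+H.\tag{2}$$

> **Figure 1: Base algorithm.** Start with $Q_{1,i,k}=0$. For $t=1,2,\dots$:
>
> 1. Obtain functions $q_{t,i}(z)\in[0,1]$ from a learner. Define the prices
> $$y_{t,i,k}=\frac{e^{\eta_tQ_{t,i,k}}}{NK},\qquad \rho_{t,i}(z)=\sum_ky_{t,i,k}X_{i,k}+15\eta_tq_{t,i}(z)\|X_i\|.$$
> 2. Obtain a *draft policy* $\sigma_t$ from the learner, with $\sigma_{t,i}\le q_{t,i}$, and with $\sigma_{t,i}=0$ wherever $\rho_{t,i}>5$.
> 3. Serve the slot with $\pi_t=(\sigma_1+\dots+\sigma_t)/D_t$.
> 4. Set $U_{t,i,k}=\sigma_{t,i}(Z_t)X_{t,i,k}$ and
> $$Q_{t+1,i,k}=Q_{t,i,k}+U_{t,i,k}+\eta_tU_{t,i,k}^2-1.$$

The functions $q_t$ and $\sigma_t$ depend only on $\mathcal F_{t-1}$. The second term of $\rho_{t,i}$ is the surcharge, which limits the load that one function can contribute to a draft. Step 4 tests each draft on one fresh arrival and adjusts the prices. A single draft may be far from feasible, so Step 3 uses their average, scaled down slightly.

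### B. Learner for the static oracle

Take $W=W_{\rm s}$ and $\alpha_t=\frac16\sqrt{M/D_t}$. Let index $0$ denote rejection. For each class $j$, let $p_t(j)$ be the distribution on $\{0,\dots,N\}$ that minimizes

$$\sum_{s<t:\,j_s=j}\langle p,\ell_s\rangle-\frac2{\alpha_t}\sum_{i=0}^N\sqrt{p_i}.$$

For $i\in[N]$, set $q_{t,i}(z)=p_{t,i}(j)$, $w_{t,i}=\mathbf 1\{\rho_{t,i}\le5\}$ and $\sigma_{t,i}=q_{t,i}w_{t,i}$. Define the following functions of $z$:

$$S_{t,i}=M+\sum_{s\le t}\sigma_{s,i},\qquad b_{t,i}=2\sqrt{\frac M{S_{t-1,i}}},\qquad h_{t,i}=\frac{\sqrt{MD_t\sigma_{t,i}}}{S_{t,i}}.$$

With all functions evaluated at $Z_t$, the losses are $\ell_{t,0}=3$ and

$$\ell_{t,i}=3+w_{t,i}\big(\hat C_{t,i}-1+\rho_{t,i}-b_{t,i}\big)+h_{t,i},\qquad \hat C_{t,i}=\frac{D_tC_{t,i}\mathbf 1\{i_t=i\}}{S_{t,i}}.$$

They are nonnegative because $b_{t,i}\le2$. The penalty $h$ pays for the variance caused by sampling from $\pi_t$ instead of $\sigma_t$. The bonus $b$ offsets this penalty in the oracle's loss.

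### C. Learner for the size-aware oracle

Take $W=W_{\rm a}$, $q_{t,i}\equiv1$, $\varepsilon=\min\{1,\sqrt{NM/T}\}$ and $\nu=\varepsilon^{-1/2}$. For each pair $e=(i,j)$, keep a real count and a draft count:

$$n_{t,e}=\nu+\sum_{s<t}\mathbf 1\{(i_s,j_s)=e\},\qquad V_{t,e}=\sum_{s<t}\mathbf 1\{j_s=j\}\sigma_{s,i}(Z_s).$$

With $\gamma_{t,e}=(\nu/n_{t,e})^{2/3}$, define the index

$$J_{t,e}=\frac1{n_{t,e}}\sum_{s<t:\,(i_s,j_s)=e}(1-C_{s,i})+\gamma_{t,e}\Big(4-\frac{V_{t,e}}{12n_{t,e}}\Big).$$

The draft sends $z$ to a node maximizing $J_{t,(i,j)}-\rho_{t,i}(z)$ if the maximum is positive, and rejects otherwise. Since $J_{t,e}\le5$, it satisfies Step 2.

## V. Algorithm Analysis

### A. Theoretical Performance Guarantees

**Theorem 1 (lower bound).** *Let $N\ge2$, $\delta\le1/16$ and ${\rm o}\in\{{\rm s},{\rm a}\}$. For every controller that is $\delta$-safe on $\mathcal I_\beta$, some instance in $\mathcal I_\beta$ satisfying (1) has*

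$$R_{\rm o}(T)\ge\frac1{70}\min\Big\{T,\sqrt{T\big(NM+W_{\rm o}\ln(1/\delta)\big)}\Big\}.$$

**Theorem 2 (static oracle).** *With the learner of Section IV-B, the base algorithm is $\delta$-safe. On every instance in $\mathcal I_\beta$ and for every $t$,*

$$\mathbb Ef(\pi_t)-f^\star_{\rm s}\le76\sqrt{(NM+W_{\rm s}L)/t}.$$

*Hence $R_{\rm s}(T)\le152\sqrt{T(NM+W_{\rm s}L)}$.*

**Theorem 3 (size-aware oracle).** *With the learner of Section IV-C, the base algorithm is $\delta$-safe. On every instance in $\mathcal I_\beta$ satisfying (1),*

$$R_{\rm a}(T)=O\Big(\sqrt{T(NM+W_{\rm a}L)}\Big).$$

Throughout, $O(\cdot)$ hides only absolute constants. Regret never exceeds $T$, and $L\le3\ln(1/\delta)$ when $\delta\le\min\{1/16,1/(NK)\}$. The bounds therefore match in this range, which contains the confidence level of [1] for large $T$.

For comparison, we record a version of the familiar small-budget obstruction [5], [11].

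**Proposition 1.** *Let $0<\beta\le1/3$ and $\delta\le1/16$. If a controller is $\delta$-safe on $\mathcal I_\beta$ and all its policies $\pi_t$ are static, then some instance in $\mathcal I_\beta$ has*

$$R_{\rm s}(T)\ge\tfrac19\min\Big\{T,\sqrt{T\ln(1/\delta)/\beta}\Big\}.$$

For fixed $N,M,K$ and $\beta=\delta=1/T$, reading the current requirements thus lowers the minimax regret from order $T$ to order $\sqrt{T\ln T}$.

### B. Proof of Theorem 1 and Proposition 1

**The cost of feasibility.** Let $u=\min(N,M)$ for the static oracle and $u=N$ for the size-aware oracle. Choose

$$m=\min\{uK,\lfloor1/(3\beta)\rfloor\}\ge W_{\rm o}/6$$

distinct pairs in $[u]\times[K]$, called *cells*. A node is *open* if it occurs in a cell. Open nodes always cost $0$, and the other nodes always cost $1$.

There is one type of function for each cell $c=(i,k)$. At its own node $i$, it has size $2m$ on resource $k$ and size $0$ on the others. At every other node it has size $3m$ on every resource. Its class is $i$ for the static oracle and $1$ for the size-aware oracle. There is also an empty type, with $X=0$, which shares the class of some cell type.

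Under instance $P$, each cell type has probability $1/(2m)$ and the empty type has probability $1/2$. Sending each cell type to its own node, and the empty type to an open node, is feasible and costs $0$. In the static case this can be done by a static policy. So the oracle's cost is $0$.

Put $\Delta=\min\{1/2,\sqrt{m\ln(1/\delta)/(8T)}\}$. Instance $P_c$ moves probability $\Delta/(2m)$ from the empty type to type $c$. All these instances lie in $\mathcal I_\beta$ and satisfy (1). Bounding relative entropy by the $\chi^2$ divergence gives, per slot,

$$\mathrm{KL}(P\|P_c)\le\Big(\frac\Delta{2m}\Big)^2(2m+4)\le\frac{2\Delta^2}m.$$

For a policy $\pi$, let $a_c$ be the probability that it sends type $c$ to its own node. Let $\phi_i$ be the probability under $P$ that a cell type of another node arrives and is sent to $i$. For $c=(i,k)$, set $x_c=a_c+2m\phi_i$. Every open node has a cell, so under $P$,

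$$f(\pi)\ge\frac12-\sum_c\frac{a_c}{2m}-\sum_{i\text{ open}}\phi_i\ge\frac1{2m}\sum_c(1-x_c).\tag{3}$$

The load of cell $c$ under $P$ is $a_c+3m\phi_i\ge x_c$. Under $P_c$ it is $(1+\Delta)a_c+3m\phi_i\ge(1+\Delta)x_c$.

Fix $t\le T$, and let $E_c$ be the event $x_c(\pi_t)>1/(1+\Delta)$. Safety gives $P_c(E_c)\le\delta$. By the data processing inequality,

$$P(E_c)\ln(1/\delta)-\ln2\le2T\Delta^2/m\le\tfrac14\ln(1/\delta).\tag{4}$$

Hence $P(E_c)\le1/2$. So for each $c$, with $P$-probability at least $7/16$, the policy $\pi_t$ is feasible and $1-x_c\ge\Delta/(1+\Delta)$.

When $\pi_t$ is feasible, all terms $1-x_c$ in (3) are nonnegative. Otherwise we use $f\ge0$. Therefore

$$\mathbb Ef(\pi_t)\ge\frac12\cdot\frac7{16}\cdot\frac{\Delta}{1+\Delta}\ge\frac\Delta7.\tag{5}$$

Summing over $t$ gives $R_{\rm o}(T)\ge\frac1{49}\min\{T,\sqrt{TW_{\rm o}\ln(1/\delta)}\}$.

**The cost of exploration.** This is the argument of [18], applied to each class. Take $X=0$, uniform classes, and $\Delta=\min\{1/4,\sqrt{NM/(32T)}\}$. Each class has one good node, chosen independently and uniformly. Costs are Bernoulli, with mean $1/2-\Delta$ at the good node and $1/2$ elsewhere.

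Fix a class $j$ and the good nodes of the other classes. Let $\mathbb E_i$ refer to good node $i$ for class $j$, and $\mathbb E_0$ to no good node. Put $\bar\pi_i=T^{-1}\sum_t\pi_{t,i}(j,0)$. The relative entropy between the corresponding laws of the history is at most $4\Delta^2(T/M)\mathbb E_0\bar\pi_i$. Pinsker's and Jensen's inequalities give

$$\frac1N\sum_i\mathbb E_i\bar\pi_i\le\frac1N+\Delta\sqrt{\frac{2T}{NM}}\le\frac34.$$

Each class thus contributes at least $T\Delta/(4M)$ on average. Some instance has regret at least $T\Delta/4\ge\frac1{23}\min\{T,\sqrt{NMT}\}$. Taking the larger of the two bounds proves Theorem 1, since $49\sqrt2<70$. ∎

**Static controllers.** Let node $1$ cost $0$ and the others cost $1$, with a single arriving class. Let $X_{1,1}=1/\beta$ with probability $\beta$, all sizes being zero otherwise. The oracle's cost is $0$.

Take $m=1/\beta$ and $\Delta$ as in the first construction. The alternative instance raises the probability to $\beta(1+\Delta)$, with relative entropy at most $2\Delta^2/m$ per slot. Under it, a feasible static policy uses node $1$ with probability at most $1/(1+\Delta)$. By (4), $\pi_t$ obeys this limit with probability at least $1/2$ under the original instance. Hence $\mathbb Ef(\pi_t)\ge\Delta/3$, which proves Proposition 1. ∎

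**Remark.** Inequality (5) uses safety only in slot $t$. It therefore applies to the slots $t\ge T/2$ of any controller with failure probability $6NMK/t$, the level used in [1]. With $\beta$ small and $T$ large, it forces regret of order $\sqrt{KT\ln T}$ or more. For large $K$, no controller can then satisfy the bound of [1] at all capacities.

### C. Proof of Theorem 2

The first two lemmas concern the base algorithm and also serve for Theorem 3. Step 2 ensures

$$0\le\eta_sU_{s,i,k}\le1/3.\tag{6}$$

**Lemma 1.** *The base algorithm is $\delta$-safe with any learner.*

*Proof.* Fix $(i,k)$ and omit it from the notation. Write $\tilde U_s=U_s+\eta_sU_s^2\le\frac43U_s$.

If $y_s\ge20/3$, then $U_s>0$ requires $X_s\le3/4$. In that case $\tilde U_s\le1$, so $Q_{s+1}\le Q_s$. If $y_s<20/3$, then (6) gives

$$\eta_sQ_{s+1}\le\ln(20NK/3)+4/9\le L.$$

Since $\eta_s$ decreases, induction gives $Q_{t+1}\le L/\eta_t$ for all $t$.

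Fix $t$. For $s\le t$, the number $x=\eta_tU_s$ lies in $[0,1/3]$, so $e^{-\eta_t\tilde U_s}\le e^{-x-x^2}\le1-x$. Therefore

$$\mathbb E[e^{-\eta_t\tilde U_s}\mid\mathcal F_{s-1}]\le e^{-\eta_tg(\sigma_s)}.$$

Iterating and applying Markov's inequality, with probability at least $1-e^{-L}$,

$$D_t\,g(\pi_t)=\sum_{s\le t}g(\sigma_s)\le\sum_{s\le t}\tilde U_s+\frac L{\eta_t}=t+Q_{t+1}+\frac L{\eta_t}\le D_t.$$

A union bound over the $NK$ constraints finishes the proof. ∎

**Lemma 2.** *With either learner, on an instance in $\mathcal I_\beta$, every feasible policy $\pi^\star$ satisfies*

$$\mathbb E\sum_{s\le t}\sum_i\big[(\pi_i^\star-\sigma_{s,i})\rho_{s,i}\big](Z_s)\le31\sqrt{HD_t}.$$

*Proof.* Let $\Psi_\eta(Q)=((1+\eta)e^{\eta Q}-2)/\eta$. With $x=\eta Q$ and $0<\eta\le1$,

$$\eta^2\partial_\eta\Psi_\eta(Q)=2-(1-x)e^x+\eta xe^x\ge1-1/e>0.$$

Also $\Psi_\eta(0)\le0$ and $\Psi_\eta\ge-2/\eta$.

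We have $(1+\eta)e^{-\eta}\le1$, and $e^{x+x^2}\le1+x+3x^2$ on $[0,1/3]$. So for each constraint,

$$\Psi_{\eta_s}(Q_{s+1})-\Psi_{\eta_s}(Q_s)\le NKy_s(U_s+3\eta_sU_s^2-1).$$

Sum over $s$, using monotonicity in $\eta$, and average over the constraints. This gives

$$\sum_{s\le t}\sum_{i,k}y_{s,i,k}\le\frac2{\eta_t}+\sum_{s\le t}\sum_{i,k}y_{s,i,k}\big(U_{s,i,k}+3\eta_sU_{s,i,k}^2\big)\le\frac2{\eta_t}+\sum_{s\le t}\sum_i[\sigma_{s,i}\rho_{s,i}](Z_s).\tag{7}$$

The last step uses $U_{s,i,k}\le q_{s,i}\|X_{s,i}\|$ and $\sum_ky_{s,i,k}U_{s,i,k}\le5\sigma_{s,i}$.

Feasibility of $\pi^\star$ gives $\mathbb E[\pi^\star_i(Z)\|X_i\|]\le\sum_kg_{i,k}(\pi^\star)\le K$. Hence

$$\mathbb E\Big[\sum_i\pi_i^\star q_{s,i}\|X_{s,i}\|\ \Big|\ \mathcal F_{s-1}\Big]\le\min\Big\{K\sum_i\sup_zq_{s,i}(z),\ \frac1\beta\Big\}\le W.$$

Indeed, the sum of suprema is always at most $N$. For the first learner it is also at most $\sum_{i,j}p_{s,i}(j)\le M$. Using feasibility again,

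$$\mathbb E\Big[\sum_i[\pi_i^\star\rho_{s,i}](Z_s)\ \Big|\ \mathcal F_{s-1}\Big]\le\sum_{i,k}y_{s,i,k}+15\eta_sW.$$

Together with (7), this bounds the expression in the lemma by

$$\frac2{\eta_t}+15W\sum_{s\le t}\eta_s\le\sqrt{HD_t}+30\sqrt{Ht}\le31\sqrt{HD_t}.\qquad∎$$

**From drafts to policies.** Fix a feasible comparator $\pi^\star$ and put $G_t=\mathbb E\sum_{s\le t}(f(\sigma_s)-f(\pi^\star))$. The map $1-f$ is linear with values in $[0,1]$, and $D_t-t\le2\sqrt{HD_t}$. Thus

$$\mathbb Ef(\pi_t)-f(\pi^\star)\le\frac{G_t+2\sqrt{HD_t}}{D_t}.\tag{8}$$

We also use a consequence of (2). By summation by parts, every nonnegative sequence satisfies

$$\sum_{s\le t}D_s(v_s-v_{s+1})\le2Hv_1+2\sum_{s\le t}v_s.\tag{9}$$

For the rest of this subsection, the learner is that of Section IV-B and $\pi^\star$ is static.

**Lemma 3.** *On every trajectory, for every fixed $z$ and every $i$,*

$$\sum_{s\le t}(h_{s,i}-b_{s,i})(z)\le H,\qquad\sum_{s\le t}\sum_{i'}[\sigma_{s,i'}b_{s,i'}](z)\le4\sqrt{NMt}.$$

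*Proof.* Omit $i$ and $z$. Since $S_s-S_{s-1}=\sigma_s$, comparison with an integral gives $\sqrt M\sigma_sS_s^{-3/2}\le b_s-b_{s+1}$. The inequality $\sqrt{xy}\le x/4+y$ then yields

$$h_s\le\sqrt M\Big(\tfrac14D_s\sigma_sS_s^{-3/2}+S_s^{-1/2}\Big)\le\tfrac14D_s(b_s-b_{s+1})+\tfrac12b_s.$$

Apply (9) with $b_1=2$ to obtain the first claim.

Since $\sigma_s\le1\le M$, we have $S_{s-1}\ge\sum_{r\le s}\sigma_r$. Hence $\sum_{s\le t}\sigma_sb_s\le4\sqrt{M\sum_{s\le t}\sigma_s}$. The second claim follows by Cauchy–Schwarz over the nodes. ∎

**Regret of the drafts.** We use the standard bound for square-root regularization [16], [19]. Suppose the $\ell_s\in[0,\infty)^{N+1}$ are arbitrary, the $\alpha_s>0$ are nonincreasing, and $p_s$ minimizes $\sum_{r<s}\langle p,\ell_r\rangle-2\sum_i\sqrt{p_i}/\alpha_s$ over the simplex. Then every distribution $p^\star$ satisfies

$$\sum_{s\le t}\langle p_s-p^\star,\ell_s\rangle\le\frac{2\sqrt N}{\alpha_t}+\sum_{s\le t}\alpha_s\sum_{i=0}^Np_{s,i}^{3/2}\ell_{s,i}^2.\tag{10}$$

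This is the general follow-the-regularized-leader inequality, with regularizer range $2(\sqrt{N+1}-1)/\alpha_t$ and per-coordinate stability term

$$\max_{x\ge0}\Big\{(p-x)\ell-\frac{(\sqrt x-\sqrt p)^2}{\alpha\sqrt p}\Big\}=\frac{\alpha p^{3/2}\ell^2}{1+\alpha\sqrt p\,\ell}.$$

Apply (10) to each class, with zero loss in the slots of other classes and with $p^\star$ given by $\pi^\star$. The first terms sum to $12\sqrt{NMD_t}$.

Fix a slot $s$ and omit its index. Let $\mathbb E'$ average over $i_s$ only. Since $D\pi_i=S_i-M$,

$$C_i-b_i/2\le C_i(1-M/S_i)=\mathbb E'\hat C_i\le C_i,\qquad\mathbb E'\hat C_i^2\le D/S_i.$$

The loss $\ell_i$ is the sum of $w_i\hat C_i$, $h_i$ and a number in $[0,7]$. Hence $\ell_i^2\le147+3w_i\hat C_i^2+3h_i^2$. The choice of $\alpha$ gives

$$3\alpha p_i^{3/2}w_i\frac D{S_i}=\frac{p_ih_i}2,\qquad3\alpha p_i^{3/2}h_i^2=\frac{p_ih_i}2\cdot\frac{M\sqrt{p_i\sigma_i}}{S_i}\le\frac{p_ih_i}2.$$

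So the expected stability term of the slot is at most $147\alpha+\sum_{i\ge1}p_ih_i$. Note that $147\sum_{s\le t}\alpha_s\le49\sqrt{Mt}$.

On the left side of (10), with sums over real nodes,

$$\mathbb E'\langle p,\ell\rangle\ge3+\sum_i\sigma_i\big(C_i-1+\rho_i-\tfrac32b_i\big)+\sum_ip_ih_i,$$

$$\mathbb E'\langle p^\star,\ell\rangle\le3+\sum_i\pi_i^\star\big(C_i-1+\rho_i-b_i+h_i\big).$$

The second inequality holds because $C_i-1+\rho_i-b_i>0$ whenever $w_i=0$. The terms $p_ih_i$ cancel against the stability bound. Using Lemma 2, we obtain

$$G_t\le61\sqrt{NMD_t}+31\sqrt{HD_t}+\mathbb E\sum_{s\le t}\sum_i\Big[\tfrac32\sigma_{s,i}b_{s,i}+\pi_i^\star(h_{s,i}-b_{s,i})\Big](Z_s).$$

Each function in brackets is determined by $\mathcal F_{s-1}$, which is independent of $Z_s$. The expectation is therefore unchanged if every $Z_s$ is replaced by one common copy $Z'$, independent of the whole run.

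Lemma 3 at $z=Z'$ bounds the resulting sum by $6\sqrt{NMt}+H$. Hence

$$G_t\le67\sqrt{NMD_t}+32\sqrt{HD_t}.$$

By (8),

$$\mathbb Ef(\pi_t)-f(\pi^\star)\le\frac{67\sqrt{NM}+34\sqrt H}{\sqrt t}\le76\sqrt{\frac{NM+H}t}.$$

This holds for every feasible static $\pi^\star$, which proves Theorem 2. ∎

### D. Proof of Theorem 3

Safety is Lemma 1. The regret bound is trivial for $T<NM$, so assume $T\ge NM$. Let $\pi^\star$ be any feasible policy, and write $r_e=1-c_{i,j}$ and $x_e^\star=\mathbb E[\mathbf 1\{j_1=j\}\pi_i^\star(Z_1)]$. Note that $\sum_ex^\star_e\le1$.

The draft maximizes index minus price at every $z$. By (1) and Lemma 2, for $t\le T$,

$$G_t\le31\sqrt{HD_t}+\mathbb E\sum_e\sum_{s\le t}(V_{s+1,e}-V_{s,e})(J_{s,e}-r_e)+\sum_ex_e^\star\,\mathbb E\sum_{s\le t}(r_e-J_{s,e}).\tag{11}$$

**Deviations.** Fix $e=(i,j)$ and omit it where possible. Let

$$Y_s=\sum_{\tau<s}\mathbf 1\{(i_\tau,j_\tau)=e\}(1-C_{\tau,i}-r_e).$$

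The first term of $J_s$ equals $r_e+Y_s/n_s-\nu r_e/n_s$, and $0\le\nu r_e/n_s\le\gamma_s$. We claim that for $a,u>0$,

$$\mathbb P\big(\exists s\le T:\ |Y_s|/n_s>a\gamma_s+u\varepsilon\big)\le2\exp(-a^{3/2}u^{1/2}/8).\tag{12}$$

Put $\varphi(n)=a\nu^{2/3}n^{1/3}+u\varepsilon n$. Form $Y'$ by dividing the increment of $Y$ at the $l$-th use of $e$ by $\varphi(\nu+l)$. By (1), $Y'$ is a martingale. Its squared increment ranges sum to at most

$$\int_0^\infty\varphi(n)^{-2}\,dn\le4a^{-3/2}u^{-1/2},$$

as one sees by splitting the integral at $\nu^4(a/u)^{3/2}$. Summation by parts gives $|Y_s|\le2\varphi(n_s)\max_\tau|Y'_\tau|$. The maximal Azuma–Hoeffding inequality at level $1/2$ now gives (12).

Let $a_e,u_e\ge0$ be the smallest numbers such that, for all $s\le T$,

$$|Y_s|/n_s\le a_e\gamma_s+\varepsilon\qquad\text{and}\qquad|Y_s|/n_s\le\gamma_s+u_e\varepsilon.$$

Put $\kappa_e=a_e+4$. By (12), $\mathbb E\kappa_e^{5/2}=O(1)$ and $\mathbb Eu_e=O(1)$.

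**Overestimation.** We have $J_s-r_e\le\varepsilon+\gamma_s(\kappa_e-V_s/(12n_s))$. If the last term is positive, then $V_s+1\le13\kappa_en_s$. In all cases,

$$J_s-r_e\le\varepsilon+\kappa_e\Big(\frac{13\kappa_e\nu}{V_s+1}\Big)^{2/3}.$$

The increments of $V$ lie in $[0,1]$, so $\sum_{s\le t}(V_{s+1}-V_s)(V_s+1)^{-2/3}\le3V_{t+1}^{1/3}$. Since $\sum_eV_{t+1,e}\le t$, Hölder's inequality gives

$$\sum_e\kappa_e^{5/3}V_{t+1,e}^{1/3}\le\Big(\sum_e\kappa_e^{5/2}\Big)^{2/3}t^{1/3}.$$

By Jensen's inequality, the middle term of (11) is at most $\varepsilon t+O((\nu NM)^{2/3}t^{1/3})$.

**Underestimation.** We have

$$r_e-J_s\le u_e\varepsilon-2\gamma_s+\frac{\gamma_sV_s}{12n_s}.\tag{13}$$

Let $\mu_s=\sum_{\tau\le s}\mathbb E[V_{\tau+1}-V_\tau\mid\mathcal F_{\tau-1}]$. By Step 3, pair $e$ is used in slot $s$ with conditional probability $\mu_s/D_s$. Each use lowers $\gamma_s$ by at least $2\gamma_s/(3(n_s+1))\ge\gamma_s/(3n_s)$. By (9) and $\gamma_1=1$,

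$$\mathbb E\sum_{s\le t}\frac{\mu_s\gamma_s}{3n_s}\le\mathbb E\sum_{s\le t}D_s(\gamma_s-\gamma_{s+1})\le2H+2\,\mathbb E\sum_{s\le t}\gamma_s.\tag{14}$$

Since $e^v\le1+2v$ on $[0,1]$, the process $\exp(V_{s+1}-2\mu_s)$ is a supermartingale starting at $1$. Hence $\zeta=\max_{s\le T}(V_s-2\mu_{s-1})$ satisfies $\mathbb P(\zeta>x)\le e^{-x}$. Using $V_s\le2\mu_s+\zeta$, $n_s\ge\nu\ge1$ and $\gamma_s\le1$,

$$\frac{\gamma_sV_s}{12n_s}\le\frac{\mu_s\gamma_s}{6n_s}+\gamma_s+(\zeta-12\nu)_+,\qquad\mathbb E(\zeta-12\nu)_+\le e^{-12\nu}\le\varepsilon.$$

Insert this and (14) into (13). The sums of $\gamma_s$ cancel, so the last term of (11) is at most $H+O(\varepsilon t)$.

**Summation.** Combining (8) and (11),

$$\mathbb Ef(\pi_t)-f(\pi^\star)\le34\sqrt{H/t}+O\big(\varepsilon+(\nu NM/t)^{2/3}\big).$$

Finally, $\varepsilon T=(\nu NM)^{2/3}T^{1/3}=\sqrt{NMT}$. Summing over $t\le T$ proves Theorem 3. ∎

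## VI. Conclusion

When the controller reads the requirements of each function, the minimax regret of placement stops growing as capacities shrink. For the benchmark of [1], it saturates once $1/\beta$ reaches $K\min(N,M)$. Correlation within a slot, among costs or between costs and requirements, does not change this rate.

As in the analysis of [1], feasibility concerns mean loads, so individual slots may be overbooked. We have not optimized the constants or run experiments. The algorithms solve no linear program, but they store all drafts, and evaluating $\pi_t$ takes $O(tNK)$ operations. It remains open whether the same rates are attainable with memory independent of $T$, or when requirements are revealed only for a proposed node.

## References

[1] W. Huang, R. Combes, A. Araldo, H. Castel-Taleb, B. Jouaber, "Online learning for function placement in serverless computing," arXiv:2410.13696.

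[2] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang, "Stochastic bandits with linear constraints," AISTATS, 2021.

[3] G. Genalti, F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, "Data-dependent regret bounds for constrained MABs," arXiv:2505.20010.

[4] Q. Zuo, F. E. Stradi, "Toward optimal regret in adversarial MDPs with stochastic hard constraints," arXiv:2610.12153.

[5] A. Badanidiyuru, R. Kleinberg, A. Slivkins, "Bandits with knapsacks," J. ACM, 2018.

[6] E. Chzhen, C. Giraud, Z. Li, G. Stoltz, "Small total-cost constraints in contextual bandits with knapsacks, with application to fairness," NeurIPS, 2023.

[7] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking, "Primal beats dual on online packing LPs in the random-order model," STOC, 2014.

[8] A. Gupta, M. Molinaro, "How the experts algorithm can help solve LPs online," Math. Oper. Res., 2016.

[9] B. Awerbuch, Y. Azar, S. Plotkin, "Throughput-competitive on-line routing," FOCS, 1993.

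[10] O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study," Ann. Inst. H. Poincaré Probab. Statist., 2012.

[11] R. R. Bahadur, L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," Ann. Math. Statist., 1956.

[12] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," ICML, 2019.

[13] Y. Cai, H. Luo, C.-Y. Wei, W. Zheng, "From average-iterate to last-iterate convergence in games: a reduction and its applications," arXiv:2506.03464.

[14] Y. Zhang, "Minimax last-iterate convergence in matrix games with observed actions," arXiv:2609.34656.

[15] J.-Y. Audibert, S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

[16] J. Zimmert, Y. Seldin, "Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits," JMLR, 2021.

[17] G. Neu, "Explore no more: improved high-probability regret bounds for non-stochastic bandits," NeurIPS, 2015.

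[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[19] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213.
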